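# Lower Bounds on the Number of Scans for the von Neumann Problem with Limited Memory

Claude

*Autonomous unpublished manuscript*

Rescaling algorithms solve a von Neumann problem with $m$ rows and margin $\rho$ in $\mathrm{poly}(m)\log(1/\rho)$ iterations. We prove that a polynomial dependence on $m$ is necessary for every randomized algorithm that scans the columns and keeps $S$ bits, provided the matrix may have $m^5S$ columns. Up to factors logarithmic in $mS$, such an algorithm needs $m^{1/3}$ scans already for $\rho=m^{-1/2}$, and $\min\{m^{1/3}\log^{2/3}(1/\rho),\,m\}$ scans for $\rho\le m^{-3}$.

When $S$ exceeds a fixed polynomial in $m$ and in the logarithm of the number $n$ of columns, we determine the number of scans up to a constant factor in two cases. It is $\Theta(m\log n/\log S)$ with no margin assumption if $n\ge S^{54}$. It is $\Theta(\rho^{-2/3})$ if $n=S^2$ and $\rho^2\ge(\ln S)/m$. All the lower bounds are unconditional, and they also hold for the number of rounds of two-party protocols.

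## 1 Introduction

Given an $m\times n$ matrix $A$ with nonzero columns $a_1,\dots,a_n$, the von Neumann problem asks for a solution of

$$Ax=0,\quad e^Tx=1,\quad x\ge0, \tag{1}$$

where $e$ is the vector of ones. It is infeasible exactly when the perceptron problem

$$A^Ty>0 \tag{2}$$

is feasible. Write $\hat a_j=a_j/\|a_j\|$. The margin $\rho(A)$ is the distance from the origin to the convex hull of the $\hat a_j$, so (1) is feasible if and only if $\rho(A)=0$.

If $\rho(A)\ge\rho$, the von Neumann algorithm solves (2) in $O(\rho^{-2})$ iterations. Li, Roos and Terlaky [17] obtained a polynomial variant by rescaling columns, following Chubanov [9]. Dadush, Végh and Zambelli [11] rescale the space instead and need $O(m^3\log(1/\rho))$ steps. For interior point methods, Lee and Sidford [16] reduced the factor in front of the logarithm to about $\sqrt m$.

These methods share a pattern. An iteration passes over the columns and extracts a summary, such as a violated inequality, a vector $Ax$, or a matrix $AD^2A^T$. The summary determines the next scaling. Could a better summary, or a better scaling rule, remove the polynomial in $m$ altogether?

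We show that it cannot. We allow any summary of $S$ bits and any amount of computation, and we count only the scans of $A$. The task is merely to distinguish $\rho(A)=0$ from $\rho(A)\ge\rho$. In the table, $\lambda=\ln(1/\rho)$, $\mu=m/\ln(mS)$, and $C$ is an absolute constant.

| Columns | Assumptions | Scans needed, up to a constant factor |
|---|---|---|
| $m^5S$ | $m\ge2$, $\rho\le1$ | $\min\{\rho^{-2/3},\mu^{1/3}\}$ |
| $m^5S$ | $m\ge2$, $\rho\le m^{-3}$ | $\min\{\mu^{1/3}\lambda^{2/3},\mu\}$ |
| $n\ge(mS)^{27}$ | $m\ge6$, $S\ge\log_2n$, no margin promised | $m\log n/\log(mS)$ |
| unrestricted | $m\ge C\ln(mS\lambda)$, $\lambda\ge C\ln m$ | $(m/\ln(mS\lambda))^{1/3}\lambda/\ln m$ |

The first three bounds hold for integer matrices with entries of logarithmic length. A simple reweighting variant of the von Neumann algorithm matches the bound $\rho^{-2/3}$ and the third bound, in the ranges given in Corollary 5.4.

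The closest earlier work is by Assadi, Karpov and Zhang [3]. Building on Clarkson [10], they solve linear programs in $O(mr)$ scans with memory $n^{1/r}\mathr{}$ times a polynomial in $m$ and $\log n$. They prove that the dependence on $r$ is essentially optimal in the plane. Guha and McGregor [13] had earlier lower bounds in fixed dimension. Our third bound shows that the product $mr$ is necessary, so Clarkson's method is optimal in the dimension as well.

Polynomially many passes are known to be necessary for weighted cut problems when the memory is subquadratic in the number of vertices [2]. That much memory cannot hold the matrix $AD^2A^T$. With about $m^2$ words, an interior point method runs in about $\sqrt m\log(1/\epsilon)$ passes for accuracy $\epsilon$ [18]. We know of no earlier lower bound that is polynomial in $m$ and permits this much memory. The two-party version of (1) is the feasibility, or convex set disjointness, problem of [5,21]. Those papers bound the total number of bits, whereas we bound the number of rounds.

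The exponents $1/3$ and $2/3$ also occur in oracle lower bounds [8,15,19], and $1/3$ was raised to $1/2$ for parallel oracles in [6]. Those arguments rely on an oracle that conceals data. They do not apply to a scan, which reads every entry of $A$. Lower bounds for central paths, such as [1], concern path-following methods only.

Our results have two limitations. They concern matrices too wide to be stored, and say nothing about the number of arithmetic operations when $A$ fits in memory. Also, for margins that are inverse polynomials in $m$, we do not close the gap between the exponents $1/3$ and $1/2$.

Section 2 fixes the model and recalls pointer chasing. Section 3 constructs three families of hard matrices. Section 4 gives the matching algorithm, and Section 5 contains the complexity theorems.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$. The letters $c$ and $C$ denote positive absolute constants. A column $a$ is identified with the linear form $y\mapsto a^Ty$. For every $y\ne0$,

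$$\rho(A)\ \ge\ \min_j\frac{a_j^Ty}{\|a_j\|\,\|y\|}. \tag{3}$$

Repeating columns and appending zero rows do not change $\rho(A)$. We may therefore pad a matrix to any larger size. The *$\rho$-gap problem* is to decide whether $\rho(A)=0$ or $\rho(A)\ge\rho$, given that one of the two holds.

A *scan algorithm with memory $S$* repeatedly reads $a_1,\dots,a_n$ in order. It carries at most $S$ bits from each column to the next, including from one scan to the next. It may use randomness and unlimited computation, and must be correct with probability at least $2/3$ on every input.

Column weights and scaling factors need not be stored in this model. It suffices that they can be recomputed from the column and the summaries of earlier scans. For example, for $D=\mathrm{diag}(d)$, the projection of $u$ onto the null space of $AD$, used in [9,17], has coordinates

$$u_j-d_ja_j^T(AD^2A^T)^{-1}ADu.$$

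One scan collects both sums in this formula to the working precision. Keeping all such summaries increases $S$ polynomially, and our bounds depend only on $\log S$.

In a *protocol*, Alice holds some of the columns and Bob holds the rest. They share random bits and alternately send messages of $S$ bits. The last message contains the answer, which must be correct with probability at least $2/3$. An algorithm with $p$ scans gives a protocol with $2p$ messages: place Alice's columns first, and pass the memory contents back and forth. It is therefore enough to bound the number of messages.

In *pointer chasing* there are functions $f_1,\dots,f_T:[K]\to[K]$. Alice holds those of odd index and Bob those of even index. The players must find the parity of $z_T$, where

$$z_0=1,\qquad z_t=f_t(z_{t-1}).$$

The next lemma is a form of the theorem of Nisan and Wigderson [20]. We include the standard argument to fix the parameters.

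**Lemma 1.** *Let $K\ge2^{10}T^4S$ be even. Every protocol for pointer chasing uses at least $T$ messages.*

*Proof.* Suppose fewer messages suffice. Choose the functions independently and uniformly. Fix the random bits so that the success probability over these inputs is at least $2/3$. By inserting constant messages, we may assume that there are exactly $T$ messages $M_1,\dots,M_T$, and that $M_t$ is sent by the player who does not hold $f_t$.

Let $G_t=(M_1,z_1,\dots,M_{t-1},z_{t-1},M_t)$. Each entry is determined by the preceding entries and one player's input. Hence the two inputs are independent conditionally on $G_t$. Let $\delta_t$ be the expected total variation distance between the law of $z_t$ given $G_t$ and the uniform law. Then $\delta_1=0$.

Let $t\ge2$. Both $z_{t-1}$ and $M_t$ are determined by $G_{t-1}$ and the input of the player who does not hold $f_t$. So $f_t$ has the same law given $G_t$ as given $G_{t-1}$. Let $\Delta(j)\in[0,1]$ be the distance from uniform of $f_t(j)$ given $G_{t-1}$. Then

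$$\delta_t=\mathbb E\,\Delta(z_{t-1})\le\delta_{t-1}+\frac1K\sum_j\mathbb E\,\Delta(j).$$

The values $f_t(j)$ are independent, so

$$\sum_jI(f_t(j);G_{t-1})\le H(G_{t-1})\le T(S+\log_2K).$$

The inequalities of Pinsker and Jensen now give

$$\delta_T\le T\sqrt{\frac{T(S+\log_2K)}{2K}}.$$

The right side decreases in $K$. At $K=2^{10}T^4S$ we have $S+\log_2K\le16TS$, so $\delta_T<1/11$. The answer is a function of $G_T$, and is therefore correct with probability less than $1/2+1/11<2/3$. This is a contradiction. □

## 3 Hard von Neumann problems

An *encoding* assigns a matrix $A$ to each pointer chasing input so that:

- each player can construct his or her columns without communication, and their number does not depend on the functions;
- if $z_T$ is odd, then (1) is feasible;
- if $z_T$ is even, then (2) is feasible.

The encoding has *margin* $\rho$ if $\rho(A)\ge\rho$ whenever $z_T$ is even. By Lemma 1, an encoding with $K\ge2^{10}T^4S$ gives a lower bound of $T$ messages. Throughout this section, $K\ge4$ is even.

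### 3.1 Few columns and a large margin

The first encoding has one column for each pointer. The true pointers form a chain of inequalities, in which each link amplifies errors by a factor $g$. Nearly orthogonal vectors let us take $g$ close to $1$ without making the unused pointers inconsistent.

**Lemma 2.** *For all positive integers $T$ and $q$, there is an encoding with at most $50Tq^2\ln K$ rows, at most $TK$ columns, and margin*

$$\frac{\exp(-T/q)}{14\,T^{3/2}}.$$

*Its entries are integers whose absolute values do not exceed the number of rows.*

*Proof.* Put $\eta=1/(3q)$, $g=1+1/q$, and $k=\lceil6q\sqrt{\ln K}\rceil^2$. Then $k+1\le50q^2\ln K$ and $g(1-\eta)\ge1+\eta$.

There are unit vectors $v_1,\dots,v_K\in\{\pm k^{-1/2}\}^k$ with $|v_i^Tv_j|\le\eta$ for $i\ne j$. Indeed, by Hoeffding's inequality, a random pair fails with probability at most $2\exp(-\eta^2k/2)\le2/K^2$, and there are fewer than $K^2/2$ pairs.

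Take variables $(h_t,y_t)\in\mathbb R\times\mathbb R^k$ for $t\in[T]$, and let

$$\psi_{t,j}=h_t-v_j^Ty_t.$$

The columns are the forms

$$-\psi_{1,z_1},\qquad g\psi_{t-1,j}-\psi_{t,f_t(j)}\quad(2\le t\le T,\ j\in[K]),\qquad \psi_{T,j}\quad(j\text{ odd}). \tag{4}$$

Alice holds the first column and Bob the last group. Each remaining column belongs to the holder of $f_t$. Multiplication by $q\sqrt k$ makes the entries integers of absolute value at most $(q+1)\sqrt k\le k$.

Suppose $z_T$ is odd. Then (1) is feasible, because

$$g^{T-1}(-\psi_{1,z_1})+\sum_{t=2}^Tg^{T-t}\bigl(g\psi_{t-1,z_{t-1}}-\psi_{t,z_t}\bigr)+\psi_{T,z_T}=0.$$

Suppose $z_T$ is even. Let $\delta=1/(3Tg^T)$, $\epsilon_0=0$, and $\epsilon_t=g\epsilon_{t-1}+\delta$. Then $\epsilon_T\le1/3$. Set $y_t=v_{z_t}$ and $h_t=1-\epsilon_t$. At this point,

$$\psi_{t,z_t}=-\epsilon_t,\qquad 1-\eta-\epsilon_t\le\psi_{t,j}\le1+\eta-\epsilon_t\quad(j\ne z_t).$$

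The first form in (4) has value $\delta$, as does each middle form with $j=z_{t-1}$. Every other middle form has value at least

$$g(1-\eta-\epsilon_{t-1})-(1+\eta-\epsilon_t)\ge\delta.$$

The forms in the last group have value at least $1-\eta-\epsilon_T\ge1/3\ge\delta$.

The columns (4) have norm at most $\sqrt{10}$, and the point has norm at most $\sqrt{2T}$. By (3), the margin is at least $\delta/\sqrt{20T}$. The claim follows from $g^T\le\exp(T/q)$. □

### 3.2 Many pointers in five rows

Next we compress $r$ pointers into a constant number of rows. Each player writes a column for every path consistent with his or her functions. Such a path can first leave the true path only at a step belonging to the other player. A difference of two squares detects whose step that was. Deciding by the first disagreement is a familiar idea from refereed games [12].

**Lemma 3.** *Let $T=br$, where $b\ge1$ and $r\ge2$ is even. There is an encoding with $5b+1$ rows, at most $3bK^r$ columns, and integer entries of absolute value at most $(2K)^{2r+4}$.*

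*Proof.* Put $R=2K$. For a word $\alpha=(\alpha_0,\dots,\alpha_r)\in[K]^{r+1}$, define

$$u(\alpha)=\sum_{s\in[r]\text{ even}}\alpha_sR^{r+1-s},\qquad v(\alpha)=\sum_{s\in[r]\text{ odd}}\alpha_sR^{r+1-s},$$

$$Q(\alpha,\beta)=(u(\alpha)-u(\beta))^2-(v(\alpha)-v(\beta))^2.$$

Both $u$ and $v$ take values in $[0,R^{r+1}]$, so $|Q|\le R^{2r+2}$. If $\alpha$ and $\beta$ first differ at position $s\ge1$, then

$$(-1)^sQ(\alpha,\beta)\ge K^2. \tag{5}$$

To see this for even $s$, note that

$$|u(\alpha)-u(\beta)|-|v(\alpha)-v(\beta)|\ge R^{r+1-s}\Bigl(1-\frac{K-1}{R-1}\Bigr)\ge K.$$

For odd $s$, exchange $u$ and $v$.

Take a variable $h$, and variables $U_i,V_i,W_i,X_i,Y_i$ for each block $i\in[b]$. Define the linear forms

$$\psi_{0,j}=(j-1)^2h,\qquad \psi_{i,j}=j^2h-2jX_i+Y_i,$$

$$Q_{i,\alpha}=(u(\alpha)^2-v(\alpha)^2)h-2u(\alpha)U_i+2v(\alpha)V_i+W_i.$$

Call $\alpha$ *admissible* for Alice in block $i$ if $\alpha_s=f_{(i-1)r+s}(\alpha_{s-1})$ for all odd $s\in[r]$. Define admissibility for Bob with even $s$. Let $G=2R^{2r+2}$. For every block and every admissible word, the player holds

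$$\pm Q_{i,\alpha}+G\psi_{i-1,\alpha_0}-\psi_{i,\alpha_r}, \tag{6}$$

with the plus sign for Alice and the minus sign for Bob. Bob also holds $\psi_{b,j}$ for each odd $j$. There are $2bK^{1+r/2}+K/2\le3bK^r$ columns. Every entry has absolute value at most $R^{2r+2}+GK^2+K^2\le R^{2r+4}$.

The true word $\beta^i=(z_{(i-1)r},\dots,z_{ir})$ is admissible for both players. The average of its two columns is

$$G\psi_{i-1,z_{(i-1)r}}-\psi_{i,z_{ir}}.$$

Since $\psi_{0,z_0}=0$, these averages, taken with weights $G^{b-i}$, sum to $-\psi_{b,z_T}$. Thus (1) is feasible if $z_T$ is odd.

Suppose $z_T$ is even. Let $\epsilon_0=0$ and $\epsilon_i=(2G)^{i-b}/2$ for $i\in[b]$. Set

$$h=1,\quad U_i=u(\beta^i),\quad V_i=v(\beta^i),\quad W_i=U_i^2-V_i^2,\quad X_i=z_{ir},\quad Y_i=z_{ir}^2-\epsilon_i.$$

Then $Q_{i,\alpha}=Q(\alpha,\beta^i)$ and $\psi_{i,j}=(j-z_{ir})^2-\epsilon_i$. In particular, $\psi_{b,j}\ge1/2$ for odd $j$. The value of (6) is

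$$\Bigl[\pm Q(\alpha,\beta^i)+G(\alpha_0-\beta^i_0)^2-(\alpha_r-\beta^i_r)^2\Bigr]+(\epsilon_i-G\epsilon_{i-1}).$$

The last term is positive, so it remains to show that the bracket is nonnegative.

- If $\alpha=\beta^i$, the bracket is zero.
- If $\alpha_0\ne\beta^i_0$, it is at least $G-R^{2r+2}-K^2\ge0$.
- Otherwise, the first difference occurs at a step of the other player. By (5), the first term is at least $K^2$, and the bracket is nonnegative.

Hence the point solves (2). □

### 3.3 Reusing the rows at smaller scales

The last encoding handles $r$ pointers at each scale, and uses the same rows at all scales. It makes the cost of the dimension and the cost of a small margin multiply.

**Lemma 4.** *Let $T=Nr$, where $N\ge1$ and $r\ge2$ is even. There is an encoding by real matrices with $O(r^3\ln K)$ rows, at most $2K^T+1$ columns, and margin $(80r)^{-2N-2}$.*

*Proof.* Take orthonormal vectors $o_\pi$ indexed by the nonempty words $\pi$ of length at most $r$ over $[K]$. Let $\sigma_s=\sqrt2$ for $s<r$, and $\sigma_r=1$. For $\alpha\in[K]^r$, put

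$$U(\alpha)=\sum_{s\text{ even}}\sigma_so_{\alpha_1\dots\alpha_s},\qquad V(\alpha)=\sum_{s\text{ odd}}\sigma_so_{\alpha_1\dots\alpha_s}.$$

For two words that first differ at position $s$, let $\Delta$ denote the difference of the corresponding values. Then

$$\|\Delta U\|^2-\|\Delta V\|^2=2\sum_{i=s}^r(-1)^i\sigma_i^2=2(-1)^s,\qquad \|\Delta U\|^2+\|\Delta V\|^2\le4r.$$

The Johnson–Lindenstrauss lemma [14] maps any $M$ points into dimension $O(\epsilon^{-2}\ln M)$, preserving squared distances within a factor $1\pm\epsilon$. Apply it to all $U(\alpha)$ and $V(\alpha)$, with $\epsilon=1/(4r)$. The resulting dimension is $k=O(r^3\ln K)$.

Let $\phi(\alpha)\in\mathbb R^{2k}$ be the pair of images. Define $[(u,v),(u',v')]=u^Tu'-v^Tv'$, so that $|[x,x']|\le\|x\|\|x'\|$. We obtain

$$(-1)^s[\Delta\phi,\Delta\phi]\ge1,\qquad\|\Delta\phi\|^2\le5r.$$

After a translation, we also have $\|\phi(\alpha)\|^2\le5r$ for all $\alpha$.

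Let $\theta=1/(80r)$. Cut each $\alpha\in[K]^T$ into $N$ pieces $\alpha^{(i)}$ of length $r$, and put

$$\Phi(\alpha)=\sum_{i=1}^N\theta^{i-1}\phi(\alpha^{(i)}).$$

Then $\|\Phi(\alpha)\|^2\le20r$. Suppose two words first differ at position $t$, which lies in piece $i$. Then $\Delta\Phi=\theta^{i-1}(\Delta\phi+E)$, where $\Delta\phi$ belongs to piece $i$ and $\|E\|\le2\theta\sqrt{5r}$. Adding $E$ changes the quadratic form by at most $20\theta r+20\theta^2r\le1/2$. With $\gamma=\theta^{2N}/4$, and because $r$ is even,

$$(-1)^t[\Delta\Phi,\Delta\Phi]\ge2\gamma. \tag{7}$$

Take variables $(h,x,W)\in\mathbb R\times\mathbb R^{2k}\times\mathbb R$, and let

$$Q_\alpha=[\Phi(\alpha),\Phi(\alpha)]h-2[\Phi(\alpha),x]+W.$$

Put $\alpha_0=1$. Alice holds $Q_\alpha+(-1)^{\alpha_T}\gamma h$ for each word satisfying $\alpha_t=f_t(\alpha_{t-1})$ at all odd $t$. Bob holds $-Q_\alpha+(-1)^{\alpha_T}\gamma h$ for each word satisfying this at all even $t$. Bob also holds $h$.

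Let $z=(z_1,\dots,z_T)$. If $z_T$ is odd, the two columns of $z$ sum to $-2\gamma h$, so (1) is feasible.

If $z_T$ is even, set $h=1$, $x=\Phi(z)$, and $W=[x,x]$. Then $Q_\alpha=[\Phi(\alpha)-x,\Phi(\alpha)-x]$. The columns of $z$ have value $\gamma$. Any other word of Alice first differs from $z$ at an even position, and any other word of Bob at an odd position. By (7), every column has value at least $\gamma$. The columns and the point have norm at most $40r$. The margin is therefore at least $\gamma/(40r)^2=\theta^{2N+2}$. □

## 4 A column-wise reweighting von Neumann algorithm

The algorithm below keeps a set $R$ of columns and moves to the point of their convex hull nearest the origin. As in the von Neumann algorithm, it adds the column that makes the largest angle with the current point. It also adds a weighted sample, using Clarkson's reweighting rule [10].

The bound linear in $m$ is Clarkson's argument as used in [3]. The rate $\rho^{-2/3}$ is known, up to logarithmic factors, from acceleration with a ball oracle [7]. The short proof here needs no acceleration and removes those factors when the memory is large.

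Fix $\rho\ge0$ and an integer $\Gamma\ge2$. Let

$$\kappa=\log_\Gamma(3n),\qquad T=1+\bigl\lfloor\min\{(\kappa/\rho)^{2/3},(m+1)\kappa\}\bigr\rfloor,\qquad M=\lceil Cm\Gamma T\ln(\Gamma T)\rceil,$$

where $\kappa/0=\infty$.

**Algorithm 1**

Initialize $R=\emptyset$ and $w_j=1$ for all $j$. For $t=1,\dots,T+1$:

1. Scan $A$ and add to $R$ a sample of $M$ columns, drawn independently with probabilities proportional to $w$.
2. If $t>1$, compute $H_{t-1}=\max_j(1-\hat a_j^Ty_{t-1})$ during the same scan, and add a maximizing column to $R$. If $H_{t-1}<1$, return $y_{t-1}$.
3. Let $b_t$ be the point of $\mathrm{conv}\{\hat a_j:j\in R\}$ nearest the origin. If $\|b_t\|\le\rho$, return this convex combination.
4. Set $y_t=b_t/\|b_t\|^2$. Multiply $w_j$ by $\Gamma$ for every $j$ with $\hat a_j^Ty_t<1$.

If the loop ends, return $\bar y=\sum_{t=1}^Ty_t/H_t$.

**Lemma 5.** *Algorithm 1 uses at most $T+1$ scans. With probability at least $2/3$, it returns either a solution of (2) or a convex combination of the $\hat a_j$ of norm at most $\rho$. For integer entries of $O(\log n)$ bits, its memory is $O(m^2\Gamma T^2\log(\Gamma T)\log n)$.*

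*Proof.* Store each column of $R$ with the number of the scan that added it. These data determine all $y_t$, and hence the weight of the column being read. Reservoir sampling needs, in addition, only the running sum of the weights, which is at most $n\Gamma^T$. This proves the memory bound.

We use the $\epsilon$-net theorem [4]. It states that $O(\epsilon^{-1}(m\log(1/\epsilon)+\log(1/\delta)))$ independent samples meet every halfspace of probability greater than $\epsilon$, except with probability $\delta$. Take $\epsilon=1/(\Gamma T)$ and $\delta=1/(3T)$. With probability at least $2/3$, each of the first $T$ samples has this property. We assume this from now on.

The vector $y_t$ is the shortest solution of $\hat a_j^Ty\ge1$, $j\in R$. Hence the halfspace $\{a:a^Ty_t<1\}$ contains no sampled $\hat a_j$. Step 4 therefore multiplies the total weight by at most $1+1/T$. After $T$ iterations, the total weight is less than $3n$. It follows that

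$$\text{each column is reweighted at most }\kappa\text{ times in iterations }1,\dots,T. \tag{8}$$

A return in Step 2 or Step 3 is correct. Suppose neither occurs, so that $H_1,\dots,H_T\ge1$.

Let $b^*$ be the point of the convex hull of all $\hat a_j$ nearest the origin. It is a convex combination of a set $B$ of at most $m+1$ of them. If no member of $B$ is reweighted in an iteration $t\le T$, then $y_t^Tb^*\ge1$, and so $\|b^*\|\ge\|b_t\|$. This forces $b_t=b^*$ and $H_t\le0$, a contradiction. Thus (8) gives $T\le(m+1)\kappa$. By the definition of $T$, we must then have $\rho>0$ and $T>(\kappa/\rho)^{2/3}$.

The set $R$ only grows, so $y_t^T(y_{t+1}-y_t)\ge0$. The column added in Step 2 gives $\|y_{t+1}-y_t\|\ge H_t$. Therefore

$$\sum_{t=1}^TH_t^2\le\|y_{T+1}\|^2\le\rho^{-2}.$$

Hölder's inequality gives $T\le(\sum_tH_t^2)^{1/3}(\sum_t1/H_t)^{2/3}$. Hence $\sum_t1/H_t\ge\rho T^{3/2}>\kappa$. Finally, for every $j$,

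$$\hat a_j^T\bar y=\sum_{t=1}^T\frac1{H_t}-\sum_{t=1}^T\frac{1-\hat a_j^Ty_t}{H_t}.$$

Each term of the last sum is at most $1$, and by (8) at most $\kappa$ of them are positive. So $\bar y$ solves (2). □

## 5 Complexity

The three theorems are stated for scans. Their proofs give the same bounds for the number of $S$-bit messages in a two-party protocol.

**Theorem 5.1.** *Let $m\ge2$, $S\ge1$, $0<\rho\le1$, and $\mu=m/\ln(mS)$. Consider a scan algorithm with memory $S$ that solves the $\rho$-gap problem for $m\times m^5S$ integer matrices with entries in $[-m,m]$.*

*(a) It needs at least $c\min\{\rho^{-2/3},\mu^{1/3}\}$ scans.*

*(b) If $\rho\le m^{-3}$, it needs at least $c\min\{\mu^{1/3}\ln^{2/3}(1/\rho),\mu\}$ scans.*

*Proof.* We choose integers $T$ and $q$ with $Tq^2\le\mu/700$. If our choice gives $T=0$, the assertion follows because one scan is necessary. Otherwise, put $K=2^{10}T^4S$. Since $T\le m/400$, we have $\ln K\le14\ln(mS)$. The encoding of Lemma 2 then has at most $m$ rows and at most $m^5S$ columns. By Lemma 1, it forces $T$ messages, and hence $T/2$ scans. It remains to choose $T$ and $q$ so that its margin is at least $\rho$.

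For (a), take

$$q=T=\bigl\lfloor\min\{(\mu/700)^{1/3},(40\rho)^{-2/3}\}\bigr\rfloor.$$

The margin is at least $1/(40T^{3/2})\ge\rho$.

For (b), let $\lambda=\ln(1/\rho)$, and take

$$T=\bigl\lfloor\min\{\mu/700,(\mu\lambda^2/11200)^{1/3}\}\bigr\rfloor,\qquad q=\lceil2T/\lambda\rceil.$$

Then $q\le\max\{1,4T/\lambda\}$, so $Tq^2\le\max\{T,16T^3/\lambda^2\}\le\mu/700$. Moreover, $\exp(-T/q)\ge\sqrt\rho$ and $14T^{3/2}\le m^{3/2}\le1/\sqrt\rho$. The margin is again at least $\rho$. □

The difficulty is not caused by the origin lying on the boundary of the convex hull. If real entries are allowed, replace each column by the $2m$ columns $\hat a_j\pm(\rho/2)e_i$, where $e_i$ is the $i$-th unit vector, and normalize them. A margin of at least $\rho$ becomes a margin of at least $\rho/3$. If (1) was feasible, the new convex hull contains the ball of radius $\rho/(3\sqrt m)$ about the origin. The lower bounds therefore persist when both answers are stable under perturbations of this size.

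**Theorem 5.2.** *Let $m\ge6$, $S\ge\log_2n$, and $n\ge(mS)^{27}$. A scan algorithm with memory $S$ that decides (1) for $m\times n$ integer matrices with entries in $[-n^6,n^6]$ needs at least*

$$c\,\frac{m\log n}{\log(mS)}$$

*scans.*

*Proof.* Let $b=\lfloor(m-1)/5\rfloor\ge m/10$ and $K=2^{10}m^4S^5\le(mS)^9$. Let $r$ be the largest even integer with $K^{r+1}\le n$. Then $r\ge2$ and $K^{r+3}>n$, so $r\ge\frac25\log n/\log K$.

Since $r\le\log_2n\le S$, the number $T=br$ satisfies $K\ge2^{10}T^4S$. The encoding of Lemma 3 has at most $m$ rows and at most $3bK^r\le n$ columns. Its entries are bounded by $(2K)^{2r+4}\le K^{4r+8}\le n^6$. By Lemma 1, at least $br$ messages are needed. □

**Theorem 5.3.** *Let $m\ge2$, $\lambda=\ln(1/\rho)\ge C\ln m$, and $\ell=\ln(mS\lambda)$. Suppose $m\ge C\ell$. A scan algorithm with memory $S$ that solves the $\rho$-gap problem for real matrices with $m$ rows and arbitrarily many columns needs at least*

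$$c\Bigl(\frac m\ell\Bigr)^{1/3}\frac{\ln(1/\rho)}{\ln m}$$

*scans.*

*Proof.* Let $r$ be the largest even integer not exceeding $c_0(m/\ell)^{1/3}$, where $c_0$ is a small constant. Put

$$N=\Bigl\lfloor\frac{\lambda}{2\ln(80r)}\Bigr\rfloor-1,\qquad T=Nr,\qquad K=2^{10}T^4S.$$

Since $T\le m\lambda$, we have $\ln K=O(\ell)$. Fix $c_0$ so that the encoding of Lemma 4 has at most $m$ rows. For sufficiently large $C$, we have $r\ge2$, $N\ge1$, and $N\ge c\lambda/\ln m$. The margin is $(80r)^{-2N-2}\ge\rho$. By Lemma 1, at least $Nr$ messages are needed. □

We finish with the two cases in which the upper and lower bounds meet.

**Corollary 5.4.** *Let $m\ge6$ and $S\ge(m\log_2n)^C$. Consider scan algorithms with memory $S$ on $m\times n$ integer matrices with entries in $[-n^6,n^6]$.*

*(a) If $n\ge S^{54}$, the optimal number of scans for deciding (1) is $\Theta(m\log n/\log S)$.*

*(b) If $n=S^2$ and $\sqrt{(\ln S)/m}\le\rho\le1$, the optimal number of scans for the $\rho$-gap problem is $\Theta(\rho^{-2/3})$.*

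*Proof.* We have $mS\le S^2$. The lower bound in (a) is therefore Theorem 5.2. In (b), we have $n\ge m^5S$ and $\mu\ge m/(2\ln S)\ge\rho^{-2}/2$, so Theorem 5.1(a) applies.

For the upper bounds, run Algorithm 1 with $\Gamma=\lceil\sqrt S\rceil$. Use the parameter $0$ in (a) and $\rho/2$ in (b). The type of the output then gives the answer. We have $\kappa=O(\log n/\log S)$, which is $O(1)$ in (b), so Lemma 5 gives the stated numbers of scans. Since $T=O(m\log n)$, the memory is at most $\sqrt S\,(m\log n)^{O(1)}$. This does not exceed $S$ when $C$ is large enough. □
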